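# Quantum Correlations in Bayesian Networks with Bipartite Sources Have Bounded Negativity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Latent variable models with negative probabilities reproduce quantum correlations, but they also reproduce much more: on tree-structured networks, and conjecturally on all networks, they obey only the equality constraints of the graph. We show that quantum theory stands out by how little negativity it needs. In any Bayesian network whose quantum sources are bipartite, every quantum correlation has a model with independent classical latents in which a node with $d$ quantum parents and $k$ outcomes has a response function of $\ell_1$ norm at most $1+2(1+K_G)^{d/2}\sqrt{k}$. Here $K_G$ is Grothendieck's constant. The bound does not depend on the size of the network, the dimension of the sources or the number of settings. It yields universal noise thresholds. For example, every quantum ring or chain with binary outputs becomes exactly classical when each output is flipped with probability $1/3$. We prove that exponential dependence on $d$ is necessary and that the dependence on $k$ is optimal up to a logarithm. No such bound holds once a single source is tripartite, or for non-signalling correlations on a path.

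**Keywords:** Quantum Causality · Quasiprobability Distributions · Network Nonlocality · Grothendieck's Inequality

## 1 Introduction

Bell's theorem [1] says that a quantum common cause can produce correlations that no classical common cause can. The same comparison can be made in any directed acyclic graph (DAG) $\mathcal G$ with latent nodes, giving a classical set $\mathcal C(\mathcal G)$ and a quantum set $\mathcal Q(\mathcal G)$ of observed distributions [2, 3]. When there are several independent sources, these sets are generally not convex. Even for one distribution in the triangle network, it takes considerable work to prove that non-classicality tolerates some noise [4]. It is therefore natural to look for bounds on the quantum set that hold across networks.

Becsi and Hoban [5] approached this through *quasiprobabilities*, which are normalised but may be negative. They defined the quasi set $\mathcal W(\mathcal G)$ and showed that it makes no difference whether the negativity is placed in the latents or in the response functions. Using tensor networks, they proved that for tree-structured correlation scenarios $\mathcal W(\mathcal G)$ is the whole nested Markov model $\mathcal N(\mathcal G)$, the set cut out by the equality constraints of the graph. They conjectured the same for every DAG. Where this holds, unrestricted quasiprobabilities give no inequality constraint on quantum correlations. Any such constraint must come from the *amount* of negativity. Al-Safi and Short [6] had already asked, for Bell scenarios, whether this amount is bounded when the correlation is quantum.

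The bipartite Bell scenario shows what an answer can look like. Tsirelson [7] proved that quantum correlators are inner products of unit vectors. By Grothendieck's inequality, they become classical after division by a universal constant $K_G<1.783$, whatever the dimension and the number of settings. Acín, Gisin and Toner [8] turned this into local models for noisy states. Degorre, Kaplan, Laplante and Roland [9] bounded the negativity of a full bipartite distribution in terms of the number of outcomes. For three parties sharing one state, Pérez-García et al. [10] showed that there is no such constant (see also [11]).

For networks, two partial answers are known. In a fixed dimension, linear quasiprobability representations such as discrete Wigner functions [12] respect the network, but their negativity grows with the dimension. For a fixed network of maximally entangled pairs or GHZ states, Briët, Buhrman, Lee and Vidick [13] bounded the quantum advantage in XOR games independently of the dimension. Theirs is the closest earlier result. It concerns only the product of all the outputs, and its classical model has randomness shared by all the parties, so it does not give membership in $\mathcal C(\mathcal G)$. Grothendieck's inequality has also been used to bound the violations of a particular family of network Bell inequalities [14]. As far as we know, no earlier bound is uniform in both dimension and network size while reproducing the whole distribution with independent sources on an arbitrary graph.

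### 1.1 Contributions

We measure negativity by the $\ell_1$ norm of each response function and ask three questions.

- Do quantum correlations need only a bounded amount of negativity per node?
- Is there a noise level, independent of size and dimension, at which every quantum network becomes classical?
- Does either property separate quantum theory from general non-signalling correlations?

When the quantum sources are bipartite, the answer to all three is yes. The graph may have loops of sources, edges between observed nodes, and classical latents with any number of children. The states may be mixed and the measurements may be entangled.

The key result is Theorem 5. It assigns to every local observable a hidden value, lying within a bounded number of standard deviations of its mean, so that all correlations between distinct nodes are reproduced exactly. It implies the negativity bound (Theorem 4) and thresholds for noise on the detectors or on the sources (Corollaries 9 and 10). It also turns classical network inequalities into quantum ones (Corollary 11).

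The proof builds on two existing ideas. The first is to describe local operators in a Hilbert–Schmidt norm weighted by the state, as in quantum maximal correlation [15] and the quantum Finner inequality [16]. The second is to apply Grothendieck's inequality to one tensor index at a time, as in work of Carne and Blei [17, 18] and in [13]. We add a rounding procedure that treats the identity operator exactly and uses independent randomness on each source. This is what produces a normalised causal model with all the correct marginals.

We then show that the worst-case negativity for binary outputs and degree $d$ is $2^{\Theta(d)}$ (Theorem 12). The same proof shows that the bound of [13] must be exponential in the number of entangled pairs, even when that number is quadratic in the number of players. Finally, we show that the hypotheses "bipartite" and "quantum" are both needed.

### 1.2 Paper Structure

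Section 2 defines the models. Section 3 proves the negativity bound and derives its consequences. Section 4 states the lower bounds, most of which are proved in the Appendix. Section 5 discusses open problems.

## 2 Graphical Models and Negativity

A DAG $\mathcal G$ has observed nodes $V$, fixed nodes $W$ (the settings) and latent nodes $L$. Fixed and latent nodes have no parents. Each observed or fixed node $v$ has a finite alphabet $\mathcal X_v$ of size $k_v$.

We split the latents into classical latents $L_c$ and quantum latents $E$, and call the latter *sources*. We write $E(v)$ for the sources that are parents of $v$, and call $d_v=|E(v)|$ the *degree* of $v$. The joint value of all the other parents of $v$ is denoted by $y_v$.

We say that $\mathcal G$ has *bipartite sources* if every source has exactly two children. A source with one child can always be absorbed into that child's measurement. A *correlation scenario* is a DAG whose only edges go from latent to observed nodes.

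**Definition 1 (Quantum Models).** A quantum model consists of:

- a distribution $\mu_l$ on a finite set for each $l\in L_c$;
- a state $\rho_e$ on a finite-dimensional space $\bigotimes_{v\in\mathrm{ch}(e)}\mathcal H_{e,v}$ for each $e\in E$;
- a POVM $M_v(\cdot|y_v)$ on $\mathcal H_v=\bigotimes_{e\in E(v)}\mathcal H_{e,v}$ for each $v\in V$ and each $y_v$.

It generates the distribution

$$
p(x_V|x_W)=\sum_{x_{L_c}}\ \prod_{l\in L_c}\mu_l(x_l)\ \operatorname{tr}\Big[\bigotimes_{e\in E}\rho_e\ \bigotimes_{v\in V}M_v(x_v|y_v)\Big].\tag{1}
$$

The quantum set $\mathcal Q(\mathcal G)$ is the closure of the set of these distributions.

Taking the closure includes infinite-dimensional tensor product models.

**Definition 2 (Negativity).** A *quasiresponse model* assigns independent, ordinary random variables to all the latents in $L$. It assigns to each $v\in V$ a bounded measurable real function $r_v(x_v|x_{\mathrm{pa}(v)})$ that sums to $1$ over $x_v$. It generates

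$$
p(x_V|x_W)=\mathbb E\prod_{v\in V}r_v(x_v|x_{\mathrm{pa}(v)}).
$$

Its *negativity at $v$* is

$$
\sup_{x_{\mathrm{pa}(v)}}\ \sum_{x_v}\big|r_v(x_v|x_{\mathrm{pa}(v)})\big|.
$$

The set $\mathcal W_\kappa(\mathcal G)$ consists of the distributions generated with negativity at most $\kappa$ at every node. We write $\kappa(p)$ for the infimum of those $\kappa$ with $p\in\mathcal W_\kappa(\mathcal G)$.

Thus $\mathcal W_1(\mathcal G)=\mathcal C(\mathcal G)$, and the union of all the sets $\mathcal W_\kappa(\mathcal G)$ is the quasi set of [5]. The argument of Rosset, Gisin and Wolfe [19] applies to each of them.

**Proposition 3.** *In a quasiresponse model, each latent can be restricted to at most $|\mathcal X_{V\cup W}|+1$ of its values, with new probabilities, without changing $p$ or the responses. Hence the distributions generated with given bounds on the negativity at each node form a compact semialgebraic set.*

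*Proof.* Conditioning on one latent writes $p$ as the mean of a bounded random vector in $\mathbb R^{\mathcal X_{V\cup W}}$. The mean lies in the convex hull of the values of that vector, so Carathéodory's theorem applies. Repeat for each latent. The set in question is then a polynomial image of a compact semialgebraic set, intersected with $\{p\ge0\}$. ∎

Negativity has a direct operational meaning. Suppose that the outputs are $\pm1$ and that there are no edges between observed nodes. A response then has the form $r(\pm)=(1\pm f)/2$, with $\ell_1$ norm $\max(1,|f|)$. Let $p^\eta$ be obtained from $p$ by flipping each output independently with probability $(1-\eta)/2$. This multiplies every $f$ by $\eta$. Hence, for $0<\eta\le1$,

$$
p^\eta\in\mathcal C(\mathcal G)\iff\kappa(p)\le1/\eta.\tag{2}
$$

## 3 Quasiprobability and the Quantum Set

From now on, $K=K_G$ is the real Grothendieck constant.

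**Theorem 4 (Bounded Negativity).** *Let $\mathcal G$ be any DAG with bipartite sources. Every $p\in\mathcal Q(\mathcal G)$ has a quasiresponse model on $\mathcal G$ whose negativity at each node $v$ is at most*

$$
1+2\sqrt{k_v\big((1+K)^{d_v}-1\big)}.
$$

*At every binary node, the bound can be replaced by $(1+K)^{d_v/2}$.*

We deduce this from a statement about observables. To cover noisy sources as well, give each source $e$, with children $u$ and $w$, a *visibility* $\theta_e\in[0,1]$. Set

$$
\rho_e^\theta=\theta_e\rho_e+(1-\theta_e)\,\rho_{e,u}\otimes\rho_{e,w},\qquad \rho^\theta=\bigotimes_{e\in E}\rho_e^\theta,\tag{3}
$$

where $\rho_{e,u}$ and $\rho_{e,w}$ are the marginals of $\rho_e$. For a maximally entangled state this is white noise. For a Hermitian operator $M$ on $\mathcal H_v$, write $\langle M\rangle$ for its mean and $\Delta M=(\langle M^2\rangle-\langle M\rangle^2)^{1/2}$ for its standard deviation. Neither depends on the visibilities.

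**Theorem 5 (Hidden Values).** *Let $\mathcal G$ have bipartite sources. For each source $e$ with children $u,w$, choose $g_{e,u},g_{e,w}\ge0$ with $g_{e,u}g_{e,w}=K\theta_e$, and put*

$$
\gamma_v=\Big(\prod_{e\in E(v)}(1+g_{e,v}^2)-1\Big)^{1/2}.
$$

*There are independent random variables $(\lambda_e)_{e\in E}$ and, for each $v$ and each Hermitian $M$ on $\mathcal H_v$, a real function $[M]$ of $(\lambda_e)_{e\in E(v)}$, with the following properties. For every choice of Hermitian operators $(M_v)_{v\in V}$,*

$$
\mathbb E\prod_{v\in V}[M_v]=\operatorname{tr}\Big[\rho^\theta\bigotimes_{v\in V}M_v\Big].\tag{4}
$$

*Moreover, for every value of the latents,*

$$
\big|\,[M]-\langle M\rangle\,\big|\le\gamma_v\,\Delta M.\tag{5}
$$

In particular $[\mathbb 1]=1$, so (4) also gives the correlations of every subset of the nodes.

**Remark.** The map $M\mapsto[M]$ cannot be linear in general. Take $m$ anticommuting $\pm1$ observables on one half of a maximally entangled state, and their transposes on the other half. Under a linear map, (5) would force their hidden values to form random vectors $\xi,\zeta\in\mathbb R^m$ of lengths at most $\gamma_u,\gamma_w$. But (4) requires $\mathbb E\langle\xi,\zeta\rangle=m$.

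### 3.1 Tensor Network Decompositions

Regard $(V,E)$ as an undirected multigraph. In [5], the bond dimensions of a tensor network control the sizes of the latents. Here the bond dimensions are unrestricted, and the Euclidean norms of the tensors will control the negativity.

**Lemma 6.** *There are index sets $\{0,1,\dots,m_e\}$, one for each source, and for each Hermitian $M$ on $\mathcal H_v$ a real tensor $T_M$ with indices $(\alpha_e)_{e\in E(v)}$, such that*

$$
\operatorname{tr}\Big[\rho^\theta\bigotimes_vM_v\Big]=\sum_{(\alpha_e)_{e\in E}}\ \prod_{e:\,\alpha_e\ne0}\theta_e\ \prod_vT_{M_v}(\alpha_{E(v)})\tag{6}
$$

*and*

$$
T_M(0)=\langle M\rangle,\qquad\sum_{\alpha\ne0}T_M(\alpha)^2\le(\Delta M)^2.\tag{7}
$$

*Proof.* Purify each $\rho_e$ and give the purifying system to one of its children, who ignores it. This is compatible with (3). After enlarging the spaces and choosing Schmidt bases, the state of a source is

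$$
|\psi\rangle=\sum_{i=1}^Ds_i|ii\rangle,\qquad s_i\ge0.
$$

Let $S=\operatorname{diag}(s_i)$. Since $\operatorname{tr}S^2=1$, we can extend $B_0=S$ to an orthonormal basis $B_0,\dots,B_{D^2-1}$ of the Hermitian matrices. Every such basis satisfies $\sum_\alpha B_\alpha\otimes B_\alpha^T=\sum_{i,j}|ii\rangle\langle jj|$. Therefore

$$
|\psi\rangle\langle\psi|=\sum_\alpha S^{1/2}B_\alpha S^{1/2}\otimes S^{1/2}B_\alpha^TS^{1/2}.\tag{8}
$$

The term $\alpha=0$ is $S^2\otimes S^2$, the product of the marginals. So the noise (3) leaves this term unchanged and multiplies every other term by $\theta_e$.

Assign the basis $(B_\alpha)$ to one child and $(B_\alpha^T)$ to the other. At a node $v$, let $(\mathbf B_\alpha)$ be the tensor product of the assigned bases, and let $\sigma=\bigotimes_{e\in E(v)}S_e^2$ be the local state. The basis $(\mathbf B_\alpha)$ is orthonormal and $\mathbf B_0=\sigma^{1/2}$. Define

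$$
T_M(\alpha)=\operatorname{tr}\big[\sigma^{1/4}M\sigma^{1/4}\,\mathbf B_\alpha\big].
$$

Substituting (8) for every source gives (6). Clearly $T_M(0)=\langle M\rangle$, and $T_{\mathbb 1}(\alpha)=0$ for $\alpha\ne0$. Put $M'=M-\langle M\rangle\mathbb 1$. Parseval's identity and the Cauchy–Schwarz inequality give

$$
\sum_{\alpha\ne0}T_M(\alpha)^2=\sum_\alpha T_{M'}(\alpha)^2=\operatorname{tr}\big[\sigma^{1/2}M'\sigma^{1/2}M'\big]\le\operatorname{tr}\big[\sigma M'^2\big]=(\Delta M)^2.\qquad∎
$$

Grothendieck's inequality [20] states that, for every real matrix $(c_{ij})$ and all unit vectors $a_i,b_j$ in a real Hilbert space,

$$
\sum_{i,j}c_{ij}\langle a_i,b_j\rangle\le K\max_{s_i,t_j=\pm1}\sum_{i,j}c_{ij}s_it_j.
$$

We use its standard probabilistic form.

**Lemma 7.** *For every $m$ there are jointly distributed random signs $s(a),t(b)$, indexed by the unit vectors of $\mathbb R^m$, with $\mathbb E\,s(a)t(b)=\langle a,b\rangle/K$ and $\mathbb E\,s(a)=\mathbb E\,t(b)=0$.*

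*Proof.* For finitely many vectors, the inequality and the separating hyperplane theorem put the matrix $(\langle a_i,b_j\rangle/K)$ in the convex hull of the matrices $(s_it_j)$. The space of all pairs of sign functions $(s,t)$ is compact in the product topology. Its Radon probability measures form a weak-* compact set, and each required identity is a closed condition on them. Any finitely many of the identities can be satisfied, so all can be satisfied together. Finally, multiply $s$ and $t$ by one common independent uniform sign to make the means vanish. ∎

The next lemma turns a tensor network on any graph into a latent variable model on the same graph.

**Lemma 8 (Rounding).** *There are independent random variables $(\lambda_e)_{e\in E}$ and, for each real tensor $T$ at a node $v$, a function $\Phi(T)$ of $(\lambda_e)_{e\in E(v)}$, such that for all tensors $(T_v)_{v\in V}$,*

$$
\mathbb E\prod_v\Phi(T_v)=\sum_\alpha\ \prod_{e:\,\alpha_e\ne0}\theta_e\ \prod_vT_v(\alpha_{E(v)}),\tag{9}
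$$

*and such that, for every value of the latents,*

$$
|\Phi(T)-T(0)|\le\gamma_v\Big(\sum_{\alpha\ne0}T(\alpha)^2\Big)^{1/2}.\tag{10}
$$

*Proof.* **One source.** Let $\lambda_e=(s_e,t_e)$ be given by Lemma 7 in dimension $m_e$, independently for each $e$. Let $u,w$ be the children of $e$. For $z=(z_0,z')\in\mathbb R\oplus\mathbb R^{m_e}$, define

$$
\phi_{e,u}(z)=z_0+g_{e,u}\|z'\|\,s_e\!\Big(\frac{z'}{\|z'\|}\Big),\qquad
\phi_{e,w}(z)=z_0+g_{e,w}\|z'\|\,t_e\!\Big(\frac{z'}{\|z'\|}\Big),
$$

omitting the second term when $z'=0$. For fixed vectors $z$ and $\tilde z$,

$$
\mathbb E\,\phi_{e,u}(z)\,\phi_{e,w}(\tilde z)=z_0\tilde z_0+\theta_e\langle z',\tilde z'\rangle.\tag{11}
$$

For either child $v$ we also have

$$
|\phi_{e,v}(z)-z_0|\le g_{e,v}\|z'\|,\qquad\phi_{e,v}(z)^2\le(1+g_{e,v}^2)\|z\|^2.\tag{12}
$$

**The construction.** Fix one ordering $e_1,\dots,e_N$ of all the sources. Starting from $T_v^{(0)}=T_v$, define $T_v^{(j)}$ as follows. If $e_j\notin E(v)$, leave the tensor unchanged. Otherwise, remove the index $\alpha_{e_j}$ by setting

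$$
T_v^{(j)}(\beta)=\phi_{e_j,v}\big(T_v^{(j-1)}(\,\cdot\,,\beta)\big)
$$

for each value $\beta$ of the remaining indices. The same $\lambda_{e_j}$ is used for every $\beta$.

The tensor $T_v^{(j)}$ depends only on $T_v$ and on those $\lambda_{e_i}$ with $i\le j$ and $e_i\in E(v)$. By induction it takes finitely many values and depends on finitely many of the random signs, so it is measurable. Let $\Phi(T_v)$ be the scalar $T_v^{(N)}$.

**Proof of (9).** Let $Z_j$ be the contraction of the tensors $T_v^{(j)}$ over the sources $e_{j+1},\dots,e_N$, with the weights $\theta_e$ as in (9). Condition on $\lambda_{e_1},\dots,\lambda_{e_{j-1}}$. All the tensors $T_v^{(j-1)}$ are then fixed. In each term of $Z_j$, exactly two factors involve $\lambda_{e_j}$, namely those of the children of $e_j$. By (11), averaging their product restores the weighted sum over $\alpha_{e_j}$. Hence

$$
\mathbb E\big[Z_j\mid\lambda_{e_1},\dots,\lambda_{e_{j-1}}\big]=Z_{j-1}.
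$$

It follows that $\mathbb EZ_N=Z_0$, which is (9).

**Proof of (10).** Number the sources at $v$ as $1,\dots,d$ in the order in which they are processed. Write $g_1,\dots,g_d$ for their weights at $v$, and put $P_j=\prod_{i\le j}(1+g_i^2)$, with $P_0=1$.

Apply the second inequality in (12) repeatedly. After $j-1$ of these sources have been processed, the square of the entry with indices $(\alpha_j,\dots,\alpha_d)$ is at most

$$
P_{j-1}\sum_{\alpha_1,\dots,\alpha_{j-1}}T(\alpha_1,\dots,\alpha_d)^2.
$$

Let $c_j$ be the entry whose remaining indices are all zero after $j$ sources have been processed. Thus $c_0=T(0)$ and $c_d=\Phi(T)$. Let $n_j$ be the Euclidean norm of the entries $T(\alpha)$ whose last nonzero index is $\alpha_j$. The first inequality in (12) now gives

$$
|c_j-c_{j-1}|\le g_j\sqrt{P_{j-1}}\;n_j=\sqrt{P_j-P_{j-1}}\;n_j.
$$

Summing over $j$ and using Cauchy–Schwarz, we obtain $|c_d-c_0|\le\sqrt{P_d-1}\,\big(\sum_jn_j^2\big)^{1/2}$. This is (10). ∎

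*Proof of Theorem 5.* Set $[M]=\Phi(T_M)$. Equation (4) follows from (6) and (9), and inequality (5) follows from (7) and (10). ∎

*Proof of Theorem 4.* By Proposition 3, it suffices to treat distributions of the form (1). Because $[\,\cdot\,]$ is not linear, the hidden values of the elements of a POVM need not sum to $1$. We must repair this.

Say that a function $f$ *represents* $M$ if $f=\sum_ic_i[M_i]$ for finitely many real $c_i$ and Hermitian $M_i$ with $\sum_ic_iM_i=M$. By expanding the product, (4) remains true when each $[M_v]$ is replaced by any function representing $M_v$.

Fix $v$ and $y_v$. Write $M_a=M_v(a|y_v)$ and $\pi_a=\langle M_a\rangle$, and define

$$
r_v(a|y_v,\lambda)=[M_a]+\frac{\sqrt{\pi_a}}{\sum_b\sqrt{\pi_b}}\Big(1-\sum_b[M_b]\Big).\tag{13}
$$

These functions sum to $1$. Since $[\mathbb 1]=1$ and $\sum_bM_b=\mathbb 1$, the term in parentheses represents the zero operator. So $r_v(a|y_v,\cdot)$ represents $M_a$.

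We have $(\Delta M_a)^2\le\langle M_a^2\rangle\le\pi_a$, and $1-\sum_b[M_b]=\sum_b(\pi_b-[M_b])$. Hence (5) gives

$$
|r_v(a|y_v,\lambda)-\pi_a|\le2\gamma_v\sqrt{\pi_a}.\tag{14}
$$

Summing over $a$ bounds the negativity by $1+2\gamma_v\sqrt{k_v}$.

At a binary node, let $A=M_+-M_-$ and use $r_v(\pm|y_v,\lambda)=(1\pm[A])/2$ instead. These functions represent $M_\pm$. Since $\langle A\rangle^2+(\Delta A)^2\le1$,

$$
|[A]|\le|\langle A\rangle|+\gamma_v\,\Delta A\le\sqrt{1+\gamma_v^2}.\tag{15}
$$

Now take $\theta_e=1$ and $g_{e,v}=\sqrt K$, so that $1+\gamma_v^2=(1+K)^{d_v}$. For each fixed $(x_V,x_W,x_{L_c})$, the trace in (1) equals $\mathbb E\prod_vr_v(x_v|y_v,\lambda)$. Keeping the classical latents as they are, we obtain the required model. ∎

### 3.2 Universal Noise Thresholds

A node has *detector visibility* $\eta$ if, with probability $1-\eta$, it replaces its outcome by a uniformly random one. Its POVM becomes $\eta M_a+(1-\eta)\mathbb 1/k_v$, and its observed children receive the noisy outcome. A binary node is *unbiased* if $\langle M_+\rangle=1/2$ for every $y_v$.

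**Corollary 9 (Detector Noise).** *Consider a quantum model with bipartite sources, and put $\gamma_v=\sqrt{(1+K)^{d_v}-1}$. The noisy model generates a distribution in $\mathcal C(\mathcal G)$ if the detector visibility of every node satisfies one of the following conditions:*

- *$\eta_v\le1/(1+2k_v\gamma_v)$;*
- *$v$ is binary and $\eta_v\le(1+K)^{-d_v/2}$;*
- *$v$ is binary and unbiased, and $\eta_v\gamma_v\le1$.*

*Proof.* The function $\eta_vr_v+(1-\eta_v)/k_v$ represents the noisy POVM element, so it suffices to check that it is nonnegative. In the first case, (14) gives $r_v\ge-2\gamma_v$. In the other two cases, (15) gives $\eta_v|[A]|\le1$. ∎

In the Bell scenario with equal visibilities, the last condition reads $\eta^2\le1/K$. This is Tsirelson's threshold, which is optimal [7]. On a ring or chain, the second condition holds whenever $\eta\le0.359$. In particular, it holds when each output is flipped with probability $1/3$.

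Noise on the sources alone is also enough. Define a symmetric matrix $\Theta$ on $V\times V$ with zero diagonal, where $\Theta_{uw}$ is the sum of $\theta_e$ over the sources joining $u$ and $w$. Let $\pi_{\min}$ be the smallest nonzero local probability $\langle M_v(a|y_v)\rangle$.

**Corollary 10 (Source Noise).** *Consider a quantum model with perfect detectors and noisy bipartite sources as in (3). If the spectral radius $\varrho$ of $\Theta$ is at most $\pi_{\min}/8$, the model generates a distribution in $\mathcal C(\mathcal G)$. If all nodes are binary and unbiased, then $\varrho\le(\ln2)/K$ suffices.*

*Proof.* Applying the Perron–Frobenius theorem to each irreducible block of $\Theta$ gives a positive vector $h$ with $\Theta h\le\varrho h$. For a source $e$ joining $u$ and $w$, choose

$$
g_{e,u}^2=K\theta_e\,h_w/h_u,\qquad g_{e,w}^2=K\theta_e\,h_u/h_w.
$$

Then $\sum_{e\in E(v)}g_{e,v}^2\le K\varrho$, so $\gamma_v^2\le\exp(K\varrho)-1$.

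Suppose that $\varrho\le\pi_{\min}/8$. By convexity and $K<1.783$,

$$
\gamma_v^2\le\pi_{\min}\big(\exp(K/8)-1\big)\le\pi_{\min}/4.
$$

By (14), the responses (13) are then nonnegative. In the unbiased binary case, $\varrho\le(\ln2)/K$ gives $|[A]|\le\gamma_v\le1$. ∎

For a common visibility $\theta$ and maximum degree $d$, we have $\varrho\le\theta d$. So $\theta\le\pi_{\min}/(8d)$ is enough. High-dimensional isotropic states are still entangled at any such fixed positive visibility, so the conclusion does not follow from separability.

**Corollary 11 (From Classical to Quantum Inequalities).** *Suppose that $\mathcal G$ has bipartite sources, outputs $\pm1$ and no edges between observed nodes. Write $c_S$ for the mean of $\prod_{v\in S}x_v$, given the settings. Every inequality in these correlators that holds on $\mathcal C(\mathcal G)$ holds on $\mathcal Q(\mathcal G)$ after the substitution*

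$$
c_S\ \longmapsto\ (1+K)^{-\frac12\sum_{v\in S}d_v}\,c_S.
$$

*Proof.* Write the responses of Theorem 4 as $(1\pm f_v)/2$. Dividing each $f_v$ by $(1+K)^{d_v/2}$ gives a classical model with the rescaled correlators. ∎

This includes the nonlinear inequalities obtained by copying latents in the inflation technique [21], whose original derivations do not apply to quantum sources.

**Remark.** The equivalence in [5] between the possible locations of the negativity also becomes quantitative. Let $\eta_v=1/(1+2k_v\gamma_v)$, and let $r_v^\eta$ be the nonnegative response from Corollary 9. Then

$$
r_v=\eta_v^{-1}r_v^\eta+(1-\eta_v^{-1})/k_v.
$$

A quantum network with bipartite sources is therefore reproduced by a classical one with a single signed coin at each node. The coin has weights $(\eta_v^{-1},1-\eta_v^{-1})$, which depend only on $d_v$ and $k_v$. Moving each nontrivial coin into a source of its node gives nonnegative responses and signed latents, each carrying at most two coins.

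## 4 Sharpness of the Bound

We first show that the dependence on both local parameters in Theorem 4 is needed.

**Theorem 12 (Degree).** *For every $d$ there is a network with $2d$ binary observed nodes, each with its own setting and with $d$ bipartite sources, and a quantum distribution $p$ on it such that*

$$
\kappa(p)\ge(50/49)^{d/8}.
$$

*Each source consists of two maximally entangled qubit pairs. The bound holds even if a classical latent shared by all the nodes is added.*

The proof, in Appendix A, plays a two-player game on every edge of a complete bipartite graph. The difficulty is that a classical node can answer all of its games jointly. We control this with a fourth moment estimate. Together with (2) and Theorem 4, it shows that the universal detector threshold for binary nodes of degree $d$ is $2^{-\Theta(d)}$.

**Proposition 13 (Outcomes).** *In the bipartite Bell scenario with $k$ outcomes, where $k$ is a power of two, there are quantum distributions with $\kappa(p)=\Omega(\sqrt k/\log k)$.*

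*Proof.* Buhrman, Regev, Scarpa and de Wolf [22] showed that the Khot–Vishnoi game with $k$ answers per player, for a suitable choice of its parameter, has classical value $O(1/k)$ and quantum value $\Omega(1/\log^2k)$. If a response has $\ell_1$ norm at most $\kappa$, its absolute value is at most $\kappa$ times a probability distribution. So a model with negativity $\kappa$ wins with probability $O(\kappa^2/k)$. ∎

Next, the sources must be bipartite.

**Proposition 14 (Tripartite Sources).**

*(a) Fix a correlation scenario with binary outputs and give each observed node its own setting. The negativity of its quantum distributions is bounded, uniformly in the number of settings, if and only if no quantum source has three or more children.*

*(b) For every $\kappa$ there is a quantum distribution with $\kappa(p)>\kappa$ in a correlation scenario with binary outputs, no settings and at most two parents per node. The scenario has a single quantum source, which is tripartite.*

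Both parts rest on the unbounded violations of [10] and are proved in Appendix B. By (2), part (b) gives binary networks that remain non-classical at any prescribed positive detector visibility.

Finally, Theorem 4 does not follow from the equality constraints, even on the trees studied in [5].

**Proposition 15 (Non-signalling Correlations).** *Let $\mathcal G$ be the path of $3m$ observed nodes with four outcomes each, with no settings and with one source between consecutive nodes. There is $p\in\mathcal N(\mathcal G)=\mathcal W(\mathcal G)$ with $\kappa(p)\ge2^{(m-2)/6}$. At detector visibility $\eta$, its negativity is still at least $\eta\,2^{(m-2)/6}$.*

The proof is in Appendix C. By Theorem 4, every quantum distribution on this path has $\kappa(p)<12$. So these non-signalling correlations stay outside the quantum set even at exponentially small visibility.

## 5 Conclusions and discussion

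For every DAG with bipartite sources, we have shown that

$$
\mathcal C(\mathcal G)=\mathcal W_1(\mathcal G)\ \subseteq\ \mathcal Q(\mathcal G)\ \subseteq\ \mathcal W_\kappa(\mathcal G),
$$

where $\kappa$ depends only on the largest degree and the largest output alphabet. Quasiprobabilities thus give a semialgebraic outer approximation to the quantum set. At fixed degree and output size, the quantum and classical sets differ by a constant amount of local noise, while the gap to the nested Markov model can grow with the network.

The construction also bears on the discussion of free composition in [5]. The response (13) depends only on the measurement at the node, the states of its sources, and the order in which those sources are processed. The order can be chosen locally by attaching an independent uniform time stamp to each source. The resulting signed devices can be rewired in any way that connects each end of a source to at most one port of the matching type. They then still give the quantum statistics, so no observed probability becomes negative.

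Two questions remain open. First, the example in Proposition 14(b) uses classical latents with many children. We do not know whether multipartite sources can force unbounded negativity when all alphabets, including the settings, and the numbers of parents and children of all nodes are bounded. Second, our upper and lower bounds leave a wide gap in the base of the exponential in the degree.

## Appendix A: Proof of Theorem 12

Take $d$ row nodes and $d$ column nodes. Row $i$ and column $j$ share a maximally entangled state on $\mathbb C^4\otimes\mathbb C^4$. Let $\Gamma_1,\dots,\Gamma_5$ be anticommuting Hermitian unitaries on $\mathbb C^4$. For $a$ in the unit sphere $\mathbb S\subset\mathbb R^5$, the operator $\Gamma(a)=\sum_ka_k\Gamma_k$ has eigenvalues $\pm1$.

For now we allow continuous settings. Row $i$ receives $(a_{ij})_j\in\mathbb S^d$ and measures $\bigotimes_j\Gamma(a_{ij})$. Column $j$ receives $(b_{ij})_i\in\mathbb S^d$ and measures $\bigotimes_i\Gamma(b_{ij})^T$. The product of all the outputs has mean

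$$
C(a,b)=\prod_{i,j}\langle a_{ij},b_{ij}\rangle.
$$

With all the vectors independent and uniform, define the linear functional

$$
\mathcal B(C)=\mathbb E_{a,b}\Big[C(a,b)\prod_{i,j}5\langle a_{ij},b_{ij}\rangle\Big].
$$

Two independent uniform unit vectors in $\mathbb R^5$ have mean squared inner product $1/5$. So the quantum value is $\mathcal B(C)=1$.

To bound the classical value, put

$$
\tau=\frac{75}{2}\Big(\frac{27}{91}\Big)^3<\frac{49}{50}.
$$

For $F\in(\mathbb R^5)^{\otimes d}$ and $J\subseteq\{1,\dots,d\}$, let $F^J$ be $F$ viewed as a matrix. Its rows are indexed by the tensor factors in $J$ and its columns by the other factors.

**Lemma 16.** *Let $f:\mathbb S^d\to[-1,1]$ be measurable, and let $F=\mathbb E\big[f(a_1,\dots,a_d)\bigotimes_j\sqrt5\,a_j\big]$. Then $\|F\|\le1$, and a uniformly random subset $J$ satisfies*

$$
\mathbb E_J\|F^J\|_{\mathrm{op}}^4\le\tau^d.
$$

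*Proof.* The entries of $F$ are the coefficients of $f$ along an orthonormal family of functions. So $\|F\|\le1$ by Bessel's inequality.

Let $\mathsf S$ be the swap on $\mathbb R^5\otimes\mathbb R^5$, and let $\Pi=(\mathbb 1+\mathsf S)/2$. Write $\mathsf S_J$ for the operator that swaps the two copies of each factor in $J$. Then

$$
\|F^J\|_{\mathrm{op}}^4\le\operatorname{tr}\big[(F^J(F^J)^T)^2\big]=\langle F^{\otimes2},\mathsf S_JF^{\otimes2}\rangle.
$$

Averaging over $J$, as in the product test of [23], gives

$$
\mathbb E_J\|F^J\|_{\mathrm{op}}^4\le\langle F^{\otimes2},\Pi^{\otimes d}F^{\otimes2}\rangle.\tag{16}
$$

Let $P$ be the orthogonal projection of $L^2(\mathbb S)$ onto the linear functions. Then $P^{\otimes d}f=\langle F,\bigotimes_j\sqrt5\,a_j\rangle$. Let $\omega\in\mathbb R^5\otimes\mathbb R^5$ have entries $\omega_{kl}=\delta_{kl}$. The fourth moments of a uniform $a\in\mathbb S$ give

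$$
R:=25\,\mathbb E\big[(a\otimes a)(a\otimes a)^T\big]=\tfrac57\big(\mathbb 1+\mathsf S+\omega\omega^T\big)\succeq\tfrac{10}{7}\Pi.
$$

Therefore

$$
\|P^{\otimes d}f\|_4^4=\langle F^{\otimes2},R^{\otimes d}F^{\otimes2}\rangle\ge\big(\tfrac{10}{7}\big)^d\langle F^{\otimes2},\Pi^{\otimes d}F^{\otimes2}\rangle.\tag{17}
$$

We now bound the left-hand side. For a function $h$ of one variable, $Ph=\mathbb E[h\ell]\,\ell$, where $\ell=\sqrt5\langle\xi,\cdot\rangle$ for some unit vector $\xi$. By Hölder's inequality,

$$
\|Ph\|_4\le\|\ell\|_4\,\|\ell\|_{4/3}\,\|h\|_4.
$$

The variable $t=\langle\xi,a\rangle$ has density $\frac34(1-t^2)$ on $[-1,1]$. Thus $\mathbb Et^4=3/35$ and $\mathbb E|t|^{4/3}=27/91$, so

$$
\|\ell\|_4^4\,\|\ell\|_{4/3}^4=\frac{15}{7}\cdot25\Big(\frac{27}{91}\Big)^3=\frac{10}{7}\,\tau.
$$

Applying this estimate in one variable at a time gives $\|P^{\otimes d}f\|_4^4\le(10\tau/7)^d$. Together with (16) and (17), this proves the lemma. ∎

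Now consider a product $C'=\prod_if_i\prod_jh_j$. Here each $f_i$ depends only on the setting of row $i$, each $h_j$ depends only on the setting of column $j$, and all are bounded by $1$ in absolute value. Let $F_i$ and $H_j$ be the corresponding tensors from Lemma 16. Then

$$
\mathcal B(C')=\Big\langle\bigotimes_iF_i,\ \bigotimes_jH_j\Big\rangle,
$$

where both vectors have one tensor factor for each pair $(i,j)$.

For any set $J$ of columns, $\bigotimes_jH_j$ is a product vector of norm at most $1$ across the cut between $J$ and its complement. Hence $|\mathcal B(C')|\le\prod_i\|F_i^J\|_{\mathrm{op}}$. The inequality of arithmetic and geometric means gives

$$
|\mathcal B(C')|^{4/d}\le\frac1d\sum_i\|F_i^J\|_{\mathrm{op}}^4.
$$

Averaging over $J$ and applying Lemma 16 yields $|\mathcal B(C')|\le\tau^{d^2/4}$.

In a quasiresponse model with negativity at most $\kappa$, the correlator is an average of products of $2d$ local functions, each bounded by $\kappa$. This remains true if a latent shared by all the nodes is added. So

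$$
\mathcal B(C)\le\kappa^{2d}\,\tau^{d^2/4}.\tag{18}
$$

Finally, we make the settings finite. Partition $\mathbb S$ into finitely many measurable cells. Reveal to each node only the cells containing its vectors, and let it measure along fixed representatives of those cells. Inequality (18) applies to the resulting step functions. As the cells shrink, the quantum value tends to $1$. Since $\tau<49/50$, a fine enough partition has $\mathcal B(C)\ge(50\tau/49)^{d^2/4}$. Then (18) gives $\kappa\ge(50/49)^{d/8}$. ∎

## Appendix B: Proof of Proposition 14

Let $\mathcal L_N$ be the convex hull of the tensors $a\otimes b\otimes c$ with $a,b,c\in[-1,1]^N$. It is compact. We use the following theorem of [10]: for every $R$, there are a number $N$, a finite-dimensional tripartite state and $\pm1$ observables whose correlators $C_{xyz}=\langle A_x\otimes B_y\otimes C_z\rangle$ satisfy $C\notin R\,\mathcal L_N$. Given $\kappa\ge1$, fix such an example with $R=\kappa^3$.

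**(a)** If no source has three or more children, Theorem 4 gives a uniform bound. Otherwise, run the example on three children of one source. A model with negativity at most $\kappa$ would write $C$ as an average of product tensors whose three factors are bounded by $\kappa$. This would put $C$ in $\kappa^3\mathcal L_N$, a contradiction.

**(b)** Let the quantum source have children $A$, $B$ and $C$. Add a classical latent $\Lambda_A$, uniform on $\{1,\dots,N\}$, which $A$ uses as its setting. Give $\Lambda_A$ another $Nm$ binary children $U_{x,s}$, for $1\le x\le N$ and $1\le s\le m$. The node $U_{x,s}$ outputs $1$ exactly when $\Lambda_A=x$. Do the same for $B$ and $C$, and call the resulting distribution $p_m$.

Suppose that $\kappa(p_m)\le\kappa$ for every $m$. By Proposition 3, each $p_m$ has a model with negativity at most $\kappa$. Write its independent latents as $\lambda_0,\lambda_A,\lambda_B,\lambda_C$, where $\lambda_0$ replaces the quantum source. Put

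$$
f_A(\lambda_0,\lambda_A)=r_A(+|\lambda_0,\lambda_A)-r_A(-|\lambda_0,\lambda_A),\qquad
q^A_x(\lambda_A)=\Big(\frac1m\sum_sr_{U_{x,s}}(1|\lambda_A)\Big)^2,
$$

and define $f_B,f_C,q^B_y,q^C_z$ in the same way. Note that $q^A_x\ge0$.

Expand the squares. Terms in which each square contributes two distinct nodes are observed moments of $p_m$. The remaining terms are bounded by $\kappa^9$ and have total weight $O(1/m)$. Hence, as $m\to\infty$,

$$
\mathbb E\,q^A_x\to\frac1N,\qquad\mathbb E\big[q^A_xq^B_yq^C_z\,f_Af_Bf_C\big]\to\frac{C_{xyz}}{N^3},
$$

and likewise $\mathbb E\,q^B_y$ and $\mathbb E\,q^C_z$ tend to $1/N$.

For large $m$, define

$$
a_x(\lambda_0)=\frac{\mathbb E_{\lambda_A}[q^A_xf_A]}{\mathbb E\,q^A_x},
$$

and define $b_y$ and $c_z$ similarly. These are averages with nonnegative weights, so they are bounded by $\kappa$. By independence, $\mathbb E_{\lambda_0}[a_xb_yc_z]\to C_{xyz}$. Since $\mathcal L_N$ is closed, $C\in\kappa^3\mathcal L_N$, a contradiction. So $\kappa(p_m)>\kappa$ for some $m$. ∎

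## Appendix C: Proof of Proposition 15

Write each outcome as a pair of signs $x_v=(x_v^1,x_v^2)$. Divide the path into three consecutive blocks $I_1,I_2,I_3$ of $m$ nodes each. For a block $I=(v_1,\dots,v_m)$ and a word $a\in\{1,2\}^m$, put $\chi_a(x_I)=\prod_ix_{v_i}^{a_i}$. Let $\mathbf 1=(1,\dots,1)$ and $N=2^m$, and define

$$
p(x)=4^{-3m}\Big(1+\frac1N\sum_a\chi_a(x_{I_1})\,\chi_{\mathbf 1}(x_{I_2})\,\chi_a(x_{I_3})\Big).
$$

This is nonnegative, and summing out any one node leaves the uniform distribution. So $p$ satisfies all the independence constraints of the path. By the tree theorem of [5], it lies in $\mathcal N(\mathcal G)=\mathcal W(\mathcal G)$.

Consider the $N\times N$ matrix of moments

$$
H_{ab}=\mathbb E\big[\chi_a(x_{I_1})\,\chi_{\mathbf 1}(x_{I_2})\,\chi_b(x_{I_3})\big].
$$

At detector visibility $\eta$, it equals $\eta^{3m}/N$ times the identity.

Take any quasiresponse model of the noisy distribution, with finite latents and negativity at most $\kappa$. Let $\lambda_0,\dots,\lambda_m$ be the latents adjacent to the nodes of $I_2$, in order, with distributions $\mu_0,\dots,\mu_m$. Then $H=G_0G_1\cdots G_{m+1}$, with the following factors.

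- For $1\le i\le m$, $G_i(\lambda_{i-1},\lambda_i)=\sqrt{\mu_{i-1}(\lambda_{i-1})\mu_i(\lambda_i)}\;f_i(\lambda_{i-1},\lambda_i)$, where $f_i$ is the signed mean of the first output bit of the $i$th node of $I_2$.
- $G_0(a,\lambda_0)$ is $\sqrt{\mu_0(\lambda_0)}$ times the signed mean of $\chi_a(x_{I_1})$ given $\lambda_0$.
- $G_{m+1}(\lambda_m,b)$ is $\sqrt{\mu_m(\lambda_m)}$ times the signed mean of $\chi_b(x_{I_3})$ given $\lambda_m$.

The Frobenius norm of each middle factor is at most $\kappa$. That of each end factor is at most $\sqrt N\,\kappa^m$.

The product of the $N$ largest singular values of a matrix $G$ is the operator norm of its $N$th exterior power, so it is submultiplicative. By the inequality of arithmetic and geometric means, it is at most $(\|G\|_F/\sqrt N)^N$. Therefore

$$
\frac{\eta^{3m}}{N}=|\det H|^{1/N}\le\prod_{i=0}^{m+1}\frac{\|G_i\|_F}{\sqrt N}\le\kappa^{3m}N^{-m/2}.
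$$

Substituting $N=2^m$ gives $\kappa\ge\eta\,2^{(m-2)/6}$. ∎
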